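# Semirings and Valuation Algebras: An Exact Converse and the Representation Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Mappings with values in a commutative semiring form a valuation algebra and therefore admit local computation. Kohlas and Wilson proved this, with a converse that needs a zero element or a frame of two elements. We remove these conditions. For any finite frames, and with addition commutative and associative, we determine exactly when the mappings form a valuation algebra. The values need not form a semiring, but the algebra always embeds into a semiring-induced one. We then ask which abstract valuation algebras embed into a semiring-induced algebra with finite frames. Every finite regular valuation algebra on at most two variables does. For finite valuation algebras whose combination semigroup is regular, the question is decidable for at most two variables and undecidable for every larger number. Finally, Dempster-Shafer belief functions on two or more variables, each with at least two values, admit no such embedding.

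## 1 Introduction

Inference in probabilistic networks, constraint systems and relational databases can be carried out by one generic method, local computation on join trees. Its correctness rests on the axioms of a valuation algebra (Shenoy & Shafer, 1990; Kohlas, 2003). Most familiar models of these axioms consist of tables with entries in a commutative semiring.

The basic result on this construction is Theorem 2 of (Kohlas & Wilson, 2008). Tables over a semiring form a valuation algebra. Conversely, if the tables over a structure $\langle A,+,\times\rangle$ with commutative and associative addition form a valuation algebra, then the structure is a semiring, provided that it has a zero or that some frame has exactly two elements. Those authors also remark that nearly all standard valuation algebras arise in this way, and they name belief functions as an exception.

Two questions remain. What is the converse without the side conditions? And is there a converse for abstract valuation algebras, which are not given as tables? We call a valuation algebra *representable* if it embeds into the algebra induced by some semiring on some finite frames. We prove the following.

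- The tables over $\langle A,+,\times\rangle$ form a valuation algebra if and only if $\times$ is commutative, associative, and distributes over sums whose length is a frame size. Such an algebra is always representable (Theorem 1). We also determine all implications between these distributive laws (Theorem 2).
- For finite algebras on at most two variables with a regular combination semigroup, representability is decidable (Theorem 3). All finite regular valuation algebras on at most two variables are representable (Theorem 4).
- For any fixed set of three or more variables, representability of finite valuation algebras is undecidable, even when combination is idempotent (Theorem 5). Hence no additional axioms that can be checked effectively on finite algebras yield an abstract converse.
- Belief functions on at least two variables, each with at least two values, are not representable (Theorem 6).

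Earlier representation theorems embed idempotent valuation algebras into generalized relational algebras or set algebras (Kohlas, 2003; Kohlas & Schmid, 2021). There the underlying set need not be a product of finite frames. Whether a semiring can be recovered from the full algebra it induces is studied in (Guan, 2026).

The closest precedents for Theorem 5 come from logic. Representability of finite relation algebras is undecidable (Hirsch & Hodkinson, 2001), various reducts are not finitely axiomatizable (Hodkinson & Mikulás, 2000), and the smallest finite model of a complete three-variable theory has no recursive size bound in terms of its number of types (Grohe, 2002). The plan of hiding a large grid in an algebra with few elements comes from the first and last of these works. Their settings have Boolean operations, whereas here only combination and projection are available and the semiring is arbitrary.

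Section 2 fixes notation. Section 3 gives the exact converse for tables. Sections 4 and 5 treat abstract algebras with at most two and at least three variables, and Section 6 treats belief functions.

## 2 Valuation Algebras and Their Representations

Let $\mathcal A=\langle A,+,\times\rangle$ be a set with two binary operations, where $+$ is always assumed commutative and associative. It is a *semiring* if $\times$ is commutative, associative and distributes over $+$. No zero or unit is required. We often write $ab$ for $a\times b$.

Let $r$ be a finite set of variables. Each $X\in r$ has a finite nonempty frame $\Omega_X$, and $\Omega_s=\prod_{X\in s}\Omega_X$ is the set of configurations of $s\subseteq r$. An *$\mathcal A$-valuation* with domain $d(\phi)=s$ is a map $\phi:\Omega_s\to A$. Valuations with empty domain are identified with elements of $A$. Combination and projection are given by

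$$(\phi\otimes\psi)(\mathbf x)=\phi(\mathbf x^{\downarrow d(\phi)})\times\psi(\mathbf x^{\downarrow d(\psi)}),\qquad \phi^{\downarrow t}(\mathbf x)=\sum_{\mathbf z^{\downarrow t}=\mathbf x}\phi(\mathbf z).$$

A *valuation algebra* over $r$ is a set $\Phi$ with a labeling $d$ by subsets of $r$, a commutative and associative operation $\otimes$, and projections $\phi^{\downarrow t}$ for $t\subseteq d(\phi)$, such that

1. $d(\phi\otimes\psi)=d(\phi)\cup d(\psi)$ and $d(\phi^{\downarrow t})=t$;
2. $(\phi^{\downarrow s})^{\downarrow t}=\phi^{\downarrow t}$ for $t\subseteq s\subseteq d(\phi)$ (transitivity);
3. $(\phi\otimes\psi)^{\downarrow s}=\phi\otimes\psi^{\downarrow s\cap d(\psi)}$ for $d(\phi)\subseteq s\subseteq d(\phi)\cup d(\psi)$ (combination);
4. $\phi^{\downarrow d(\phi)}=\phi$.

The last property holds for all $\mathcal A$-valuations, and we include it among the axioms. We write $\Phi_s$ for the set of valuations with domain $s$, which may be empty, and $\phi^{-X}$ for $\phi^{\downarrow d(\phi)-\{X\}}$. The notation $\phi\sqsubseteq\psi$ abbreviates the equation $\phi\otimes\psi=\phi$.

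**Definition 1** A *representation* of $\Phi$ over a semiring $\mathcal A$ is a map from $\Phi$ to the $\mathcal A$-valuations on some finite frames which preserves domains, combination and projection. It is *faithful* if it is injective. The algebra $\Phi$ is *representable* if it has a faithful representation over some semiring.

A representation over the prime field $\mathbb F_p$ can be *padded*: add new elements to the frames, and give every valuation the value $0$ at each configuration containing a new element. The result is again a representation. Padding several representations to common frames and taking their product gives the following.

**Lemma 1** *If any two distinct elements of $\Phi$ are separated by one of $k$ given representations over $\mathbb F_p$, then $\Phi$ has a faithful representation over $\mathbb F_p^k$.*

The next lemma extracts ordinary relations from a representation. Its proof is the classical prime ideal argument.

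**Lemma 2** *Let $h$ be a representation over a semiring $\mathcal A$, and let $e,o\in A$ satisfy $e^2=e$, $o^2=o$ and $eo\ne e$. There is a set $P\subseteq A$ with $o\in P$ and $e\notin P$ such that the following is true, where "$\phi$ holds at $\mathbf x$" means $h(\phi)(\mathbf x^{\downarrow d(\phi)})\notin P$.*

1. *$\phi\otimes\psi$ holds at $\mathbf x$ if and only if both $\phi$ and $\psi$ do. In particular, if $\phi\sqsubseteq\psi$, then $\psi$ holds wherever $\phi$ does.*
2. *If $\phi^{\downarrow t}$ holds at $\mathbf x\in\Omega_t$, then $\phi$ holds at some extension of $\mathbf x$.*

*Proof.* An ideal is a subset closed under addition and under multiplication by elements of $A$. The ideal $oA$ contains $o$. It omits $e$, since $e=oa$ would give $eo=e$. By Zorn's lemma there is an ideal $P\supseteq oA$ which is maximal among those omitting $e$.

Suppose that $a,b\notin P$ and $ab\in P$. Then $e$ lies in the ideal generated by $P\cup\{a\}$ and in the ideal generated by $P\cup\{b\}$. Multiplying the two expressions for $e$ gives $e=e^2\in P$, a contradiction. This proves (1). Statement (2) holds because $P$ is closed under addition. ∎

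## 3 Valuation Algebras Without the Distributive Law

### 3.1 The Exact Condition

Call $\mathcal A$ *$n$-distributive* if $a(b_1+\dots+b_n)=ab_1+\dots+ab_n$ for all $a,b_1,\dots,b_n\in A$.

**Theorem 1** *Let $+$ be commutative and associative, and let the finite frames be arbitrary. The following are equivalent.*

1. *The $\mathcal A$-valuations form a valuation algebra.*
2. *The operation $\times$ is commutative and associative, and $\mathcal A$ is $|\Omega_X|$-distributive for every $X\in r$.*
3. *There are a semiring $\hat{\mathcal A}$ and an injection $\iota:A\to\hat A$ such that $\phi\mapsto\iota\circ\phi$ preserves combination and projection.*

*If $A$ is finite, then $\hat A$ can be taken finite.*

*Proof.* (1)⇒(2). Valuations with empty domain show that $\times$ is commutative and associative. Let $\psi$ have domain $\{X\}$ and values $b_1,\dots,b_n$. The combination axiom $(a\otimes\psi)^{\downarrow\emptyset}=a\otimes\psi^{\downarrow\emptyset}$ is then the $n$-distributive law.

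(2)⇒(3). We use a syntactic quotient, in the spirit of the covering group of (Post, 1940). The nonempty finite multisets over $A$ form a semiring, with union as sum and the multiset of pairwise products as product. For such a multiset $u$ and $a\in A$, put

$$\sigma(u)=\sum_{b\in u}b,\qquad \sigma_a(u)=\sum_{b\in u}ab.$$

Identify $u$ and $v$ if $\sigma$ and all $\sigma_a$ agree on them. This equivalence respects sums. It respects products because

$$\sigma(uw)=\sum_{c\in w}\sigma_c(u),\qquad \sigma_a(uw)=\sum_{c\in w}\sigma_{ac}(u).$$

Let $\hat{\mathcal A}$ be the quotient semiring, which is finite if $A$ is, and let $\iota(a)$ be the class of $\{a\}$. The map $\iota$ is multiplicative, and it is injective since $\sigma(\{a\})=a$. If $\mathcal A$ is $n$-distributive, then $\iota(b_1+\dots+b_n)=\iota(b_1)+\dots+\iota(b_n)$. Thus $\iota$ commutes with the elimination of each variable, and hence with all projections.

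(3)⇒(1). The $\hat{\mathcal A}$-valuations form a valuation algebra (Kohlas & Wilson, 2008, Theorem 2), and the axioms pass to subalgebras. ∎

### 3.2 Implications Between Distributive Laws

Let $\Pi$ be a nonempty set of positive integers. Let $\Gamma_n$ be the undirected graph on $\{0,\dots,n-1\}$ in which two numbers are adjacent when their distance lies in $\Pi$.

**Theorem 2** *Let $n\ge2$.*

1. *If $0$ and $n-1$ are connected in $\Gamma_n$, then every $\mathcal A$ which is $(p+1)$-distributive for all $p\in\Pi$ is $n$-distributive.*
2. *Otherwise there is a finite $\mathcal A$, with both operations commutative and associative, which is $(p+1)$-distributive for all $p\in\Pi$ but not $n$-distributive.*
3. *If $+$ has an identity element, then $\mathcal A$ is $(p+1)$-distributive for all $p\in\Pi$ if and only if it is $(g+1)$-distributive, where $g=\gcd\Pi$.*

*Proof.* (1) For $0\le j<n$ put

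$$v_j=ab_1+\dots+ab_j+a(b_{j+1}+\dots+b_n).$$

If $p\in\Pi$ and $j+p<n$, then $(p+1)$-distributivity gives $v_j=v_{j+p}$. Hence $v_0=v_{n-1}$.

(2) Let $A$ consist of the integers $1,\dots,n$, an element $\infty$, and the pairs $(k,[j])$, where $0\le j<k\le n$ and $[j]$ is the component of $j$ in $\Gamma_k$. If $k+k'\le n$, add the integers $k,k'$ as usual, and put

$$(k,[j])+(k',[j'])=(k+k',[j+j'+1]).$$

This is well defined, because translation by $j'+1$ maps paths of $\Gamma_k$ to paths of $\Gamma_{k+k'}$, and symmetrically. For integers with $kk'\le n$ put $k\times k'=(kk',[0])$. All other sums and products are $\infty$. Both operations are commutative and addition is associative. Multiplication is associative since every product of three elements is $\infty$.

Consider the $m$-distributive law for $a,b_1,\dots,b_m$. Both sides are $\infty$ unless all these elements are integers and the integer $k=a\sum b_i$ is at most $n$. In that case $m\le k$, and the two sides are $(k,[0])$ and $(k,[m-1])$. They agree if $m-1\in\Pi$. They differ for $m=n$ and $a=b_1=\dots=b_n=1$.

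(3) Sufficiency follows from (1), applied to the set $\{g\}$. For necessity, let $0$ be the identity and put $c=a\times0$. Padding $b$ with $p$ zeros gives $ab+pc=ab$ for $p\in\Pi$, where $pc$ is a $p$-fold sum. The set of $k\ge0$ with $ab+kc=ab$ is closed under sums and nonnegative differences, so it contains all nonnegative multiples of $g$. Now pad $b_1,\dots,b_{g+1}$ with $p-g$ zeros, for some $p\in\Pi$. This gives $a\sum b_i=\sum ab_i+(p-g)c=\sum ab_i$. ∎

**Example 1** *Cyclic groups.* Let $A=\mathbb Z/g$ with $g\ge2$, and let both operations be the group addition. This structure is $n$-distributive exactly when $g$ divides $n-1$. For $g=2$ it gives a valuation algebra on frames of three elements, although it has an additive identity and is not a semiring. So the additive identity in the converse of Kohlas and Wilson must be read as an absorbing zero, which is how their proof uses it.

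**Example 2** *Two frame sizes.* The theorem of (Fine & Wilf, 1965) says that a word of length at least $p+q-g$ with periods $p$ and $q$ has period $g=\gcd(p,q)$. Applied to the sequence of components of $\Gamma_n$, it shows that frames of sizes $p+1$ and $q+1$ force $n$-distributivity for all $n\ge p+q-g$ with $n\equiv1\pmod g$. For instance, frames of sizes 4 and 5 force it for all $n\ge4$. They do not force it for $n=2$ or $n=3$.

Take for $\Pi$ the positive numbers among the $|\Omega_X|-1$. The graph $\Gamma_2$ is connected only if $1\in\Pi$. Theorems 1 and 2 and Example 1 therefore give the following.

**Corollary 1** *Fix frames, not all singletons. The valuation algebra axioms force $\mathcal A$ to be a semiring if and only if some frame has two elements. Among structures with an additive identity, they do so if and only if the numbers $|\Omega_X|-1$ have greatest common divisor $1$.*

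## 4 Algebras With at Most Two Variables

A valuation algebra is *regular* if for all $\phi$ and $t\subseteq d(\phi)$ there is a $\chi$ with domain $t$ such that $\phi\otimes\phi^{\downarrow t}\otimes\chi=\phi$ (Kohlas, 2003). Information algebras, in which $\phi\otimes\phi^{\downarrow t}=\phi$, are regular. We call $\Phi$ *weakly regular* if the condition holds for $t=d(\phi)$, that is, if the combination semigroup is regular.

Throughout this section, apart from Example 4, $\Phi$ is finite and weakly regular and $r=\{X,Y\}$. Fewer variables are covered by leaving some $\Phi_s$ empty. Every element lies in a subgroup of the combination semigroup, so there is a $k\ge1$ with $\phi^{k+1}=\phi$ for all $\phi$. By Dirichlet's theorem we may fix a prime $p\equiv1\pmod k$. Then $\phi^p=\phi$ for all $\phi$.

### 4.1 Types and Weights

We describe configurations by their types, as is customary in two-variable logic (Grädel et al., 1997). Here a type is a character of a semigroup.

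Let $\Psi_s$ be the monoid of valuations with domain contained in $s$, with a new identity $1$ adjoined. Let $R_s=\mathbb F_p[\Psi_s]$ be its monoid algebra. A *type on $s$* is a multiplicative map $\Psi_s\to\mathbb F_p$ with $1\mapsto1$, extended linearly to $R_s$.

Every $u\in R_s$ satisfies $u^p=u$. Hence $R_s$ is a product of copies of $\mathbb F_p$, namely the algebra of all functions on the set of types. In particular, types separate the elements of $\Psi_s$. We write $1_\tau\in R_s$ for the indicator of the type $\tau$. Every character of a submonoid of $\Psi_s$ extends to a type: its indicator in the corresponding subalgebra is a nonzero idempotent, and any type which is nonzero on this idempotent is an extension.

For $V\in s$ define a linear map $\Sigma_V:R_s\to R_{s-\{V\}}$ by $\Sigma_V\phi=\phi^{-V}$ if $V\in d(\phi)$, and $\Sigma_V\phi=0$ for the other elements of $\Psi_s$. By the combination axiom, $\Sigma_V$ is $R_{s-\{V\}}$-linear. By transitivity, $\Sigma_X\Sigma_Y=\Sigma_Y\Sigma_X$.

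Let $\tau$ be a type on $s$ with restriction $\sigma$ to $s-\{V\}$. Since $1_\tau=1_\sigma1_\tau$, there is a *weight* $w_V(\tau)\in\mathbb F_p$ with $\Sigma_V1_\tau=w_V(\tau)1_\sigma$. Expanding $\phi\in\Phi_s$ in the indicators gives

$$\sigma(\phi^{-V})=\sum_{\tau\text{ extends }\sigma}w_V(\tau)\,\tau(\phi).\tag{4.1}$$

Let $\alpha$ and $\beta$ be types on $\{X\}$ and $\{Y\}$ with the same restriction to $\emptyset$. Let $D(\alpha,\beta)$ be the set of their common extensions to $\{X,Y\}$. Then $1_\alpha1_\beta=\sum_{\delta\in D(\alpha,\beta)}1_\delta$. Applying $\Sigma_Y$ and $\Sigma_X$ to this equation, and $\Sigma_X\Sigma_Y=\Sigma_Y\Sigma_X$ to $1_\delta$, we obtain, with $\delta$ ranging over $D(\alpha,\beta)$,

$$\sum_{\delta}w_Y(\delta)=w_Y(\beta),\qquad \sum_{\delta}w_X(\delta)=w_X(\alpha),\qquad w_X(\alpha)w_Y(\delta)=w_Y(\beta)w_X(\delta).\tag{4.2}$$

**Definition 2** A *family* $C$ consists of a type $\gamma$ on $\emptyset$, nonempty sets $C_X$ and $C_Y$ of types on $\{X\}$ and $\{Y\}$ extending $\gamma$, and all types in $D(\alpha,\beta)$ for $\alpha\in C_X$ and $\beta\in C_Y$. It is *closed* if

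- (C1) $D(\alpha,\beta)\ne\emptyset$ for all $\alpha\in C_X$ and $\beta\in C_Y$;
- (C2) whenever $\tau$ extends a member of $C$ by one variable $V$ and $w_V(\tau)\neq0$, then $\tau\in C$.

**Lemma 3** *Let $\alpha$ and $\beta$ extend $\gamma$. Suppose there is a map $f\mapsto f^\circ$ from $\Phi_{\{X\}}\cup\Phi_{\{Y\}}$ to $\Phi_\emptyset$ such that, for all $f,f_1\in\Phi_{\{X\}}$ and $g,g_1\in\Phi_{\{Y\}}$,*

1. *$\alpha(f)\ne0$ implies $\gamma(f^\circ)\ne0$, and $\beta(g)\ne0$ implies $\gamma(g^\circ)\ne0$;*
2. *$f\otimes g=f_1\otimes g_1$ implies $f\otimes g^\circ=f_1\otimes g_1^\circ$, $f^\circ\otimes g=f_1^\circ\otimes g_1$ and $f^\circ\otimes g^\circ=f_1^\circ\otimes g_1^\circ$.*

*Then $D(\alpha,\beta)\ne\emptyset$.*

*Proof.* It suffices to show that $f\otimes g\mapsto\alpha(f)\beta(g)$ is well defined on the submonoid $\Psi_{\{X\}}\Psi_{\{Y\}}$, since it then extends to a type. This is clear for products whose domain omits a variable, because $\alpha$ and $\beta$ agree on $\Psi_\emptyset$.

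Otherwise let $f\otimes g=f_1\otimes g_1$ as in (2). If both proposed values are zero there is nothing to prove, so assume $\alpha(f)\beta(g)\ne0$. Then $c=\gamma(f^\circ\otimes g^\circ)=\gamma(f_1^\circ\otimes g_1^\circ)$ is nonzero. Apply $\alpha$ and $\beta$ to the first two consequences in (2) and multiply. This gives $c\,\alpha(f)\beta(g)=c\,\alpha(f_1)\beta(g_1)$. ∎

### 4.2 Realizing a Closed Family

The next lemma turns weights into numbers of configurations. Its proof uses the standard switching argument for degree sequences.

**Lemma 4** *Let $D$ be finite and nonempty. Let $m,n,a_\delta,b_\delta\in\mathbb F_p$, for $\delta\in D$, satisfy $\sum a_\delta=n$, $\sum b_\delta=m$ and $ma_\delta=nb_\delta$. Let $L>18p^2|D|^2$, and let $M,N\in[L,2L]$ be integers with residues $m,n$. Then there is an $M\times N$ matrix over $D$ which uses every $\delta$, and in which $\delta$ occurs $a_\delta$ times in each row and $b_\delta$ times in each column, modulo $p$.*

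*Proof.* Fix $\delta_0\in D$. For each $\delta\ne\delta_0$, give all rows and all columns the $\delta$-degrees in $\{1,\dots,p\}$ representing $a_\delta$ and $b_\delta$ respectively. The row total and the column total are congruent modulo $p$ and differ by at most $2pL$. We make them equal by adding $p$ at most twice to each degree on the deficient side. There is then an edge-coloured bipartite multigraph with these degrees. Every vertex has total degree at most $\Delta=3p|D|$.

Choose such a multigraph occupying as many cells as possible. Suppose a cell $(i,j)$ carries two edges, one of colour $\delta$. At most $2\Delta^2<L$ edges $(i',j')$ have $(i,j')$ or $(i',j)$ occupied, and there are at least $L$ edges of colour $\delta$. So for some $\delta$-edge $(i',j')$ both these cells are free. Replacing the $\delta$-edges $(i,j),(i',j')$ by $(i,j'),(i',j)$ preserves all degrees and occupies more cells, a contradiction.

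Thus each cell carries at most one edge. Fill the free cells, of which there are some, with $\delta_0$. The first two hypotheses give the right counts for $\delta_0$. ∎

In a representation $h$ over $\mathbb F_p$, each configuration $\mathbf x\in\Omega_s$ *realizes* the type $\phi\mapsto h(\phi)(\mathbf x^{\downarrow d(\phi)})$ on $s$.

**Proposition 1** *A type is realized in some representation over $\mathbb F_p$ if and only if it belongs to a closed family.*

*Proof.* Let $C$ be closed, and let $L$ be a large multiple of $p$. Let $\Omega_X$ have one block for each $\alpha\in C_X$, whose size lies in $[L,L+p)$ and has residue $w_X(\alpha)$. Assign the type $\alpha$ to the elements of this block. Define $\Omega_Y$ likewise, and assign $\gamma$ to the empty configuration. By (C1) and (4.2), Lemma 4 applies to each pair of blocks, with $D=D(\alpha,\beta)$, $a_\delta=w_Y(\delta)$ and $b_\delta=w_X(\delta)$. This assigns a type to every pair, and every member of $C$ is used.

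Let $h(\phi)(\mathbf x)$ be the value at $\phi$ of the type assigned to $\mathbf x$. The assignment commutes with restriction, so $h$ preserves combination. Let $\mathbf x$ have type $\sigma$, and let $\tau$ extend $\sigma$ by $V$. The number of extensions of $\mathbf x$ with type $\tau$ has residue $w_V(\tau)$. This holds by construction if $\tau\in C$, and by (C2) otherwise. By (4.1), $h$ preserves projection.

Conversely, let $h$ be a representation, padded so that both frame sizes are multiples of $p$. Extend $h$ linearly to maps from $R_s$ to the functions on $\Omega_s$. Then $\Sigma_V$ becomes summation over $\Omega_V$, and $1_\tau$ becomes the indicator of the configurations realizing $\tau$. So $w_V(\tau)$ again counts extensions modulo $p$. Taking for $C_X$ and $C_Y$ the realized types therefore gives a closed family containing all realized types. ∎

### 4.3 The Representation Theorem

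**Theorem 3** *Let $\Phi$ be a finite weakly regular valuation algebra on at most two variables, and let $p$ be as above. The following are equivalent.*

1. *$\Phi$ is representable over some semiring.*
2. *$\Phi$ has a faithful representation over $\mathbb F_p^k$ for some $k$.*
3. *Any two distinct valuations with the same domain are separated by a type belonging to a closed family.*

*In particular, representability of such algebras is decidable.*

*Proof.* Lemma 1 and Proposition 1 show that (2) and (3) are equivalent. Condition (3) can be checked by a finite search, and (2) implies (1). It remains to derive (2) from (1).

Regard $\Phi$ as an algebra of $\mathcal A$-valuations. Let $M$ be the multiplicative semigroup generated by all their values. It satisfies $m^p=m$, and so it is finite. The set $\Phi'=\Phi\cup M\cup(M\otimes\Phi)$ is a finite valuation algebra satisfying $\phi^p=\phi$, and $\Phi'_\emptyset=M$. All types below are types of $\Phi'$.

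Take two valuations of $\Phi$ with the same domain and with different values $u,v$ at a configuration $\mathbf x_0$. By Lemma 1, it suffices to separate them by a representation over $\mathbb F_p$.

Order the idempotents of $M\cup\{1\}$ by $e'\le e$ if $e'e=e'$. Choose $e$ minimal with $eu\ne ev$, and a type $\gamma$ on $\emptyset$ separating $eu$ from $ev$. Then $\gamma(e)=1$ and $\gamma(u)\ne\gamma(v)$. We claim that, for elements of $M$,

$$m=m_1+\dots+m_k\ \text{ and }\ \gamma(m)\ne0\quad\text{imply}\quad\gamma(m_i)\ne0\text{ for some }i.\tag{4.3}$$

Indeed, if $\gamma(m_i)=0$, then $em_i^{p-1}$ is an idempotent strictly below $e$. Minimality, followed by multiplication with $m_i$, gives $em_iu=em_iv$. If this holds for all $i$, then $emu=emv$ by distributivity, and so $\gamma(m)=0$.

Let $C_X$ consist of the types $\alpha$ extending $\gamma$ which have a *witness*. By this we mean an $x\in\Omega_X$ such that $\alpha(f)\ne0$ implies $\gamma(f(x))\ne0$ for all $f\in\Phi'_{\{X\}}$. Define $C_Y$ likewise, and let $C$ be the resulting family. For every configuration $\mathbf x$, the type $\phi\mapsto\gamma(\phi(\mathbf x^{\downarrow d(\phi)}))$ belongs to $C$. For $\mathbf x=\mathbf x_0$ it separates the two given valuations. By Proposition 1, it remains to show that $C$ is closed.

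For (C1), let $x$ and $y$ be witnesses of $\alpha$ and $\beta$. Apply Lemma 3 with $f^\circ=f(x)$ and $g^\circ=g(y)$.

For (C2) we may assume $V=Y$. Let $\tau$ extend $\sigma\in C$, with $w_Y(\tau)\ne0$. Let $\mathbf x$ be a witness of $\sigma$, or the empty configuration if $\sigma=\gamma$. We must find a witness for the restriction $\beta$ of $\tau$ to $\{Y\}$. If $\beta$ vanishes on $\Phi'_{\{Y\}}$, any element will do. Otherwise let $g$ be the combination of all members of $\Phi'_{\{Y\}}$ on which $\beta$ is nonzero. Then

$$\sigma(\Sigma_Y(g1_\tau))=\beta(g)w_Y(\tau)\neq0.$$

By linearity, $\sigma((g\otimes\phi)^{-Y})\ne0$ for some monoid element $\phi$ occurring in $1_\tau$. By the choice of $\mathbf x$, the value of $(g\otimes\phi)^{-Y}$ at $\mathbf x$ is nonzero under $\gamma$. By (4.3), so is one of its summands. Hence $\gamma(g(y))\ne0$ for some $y$, and this $y$ is a witness of $\beta$. ∎

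**Theorem 4** *Every finite regular valuation algebra on at most two variables is representable over a finite ring. In particular this holds for finite information algebras on at most two variables.*

*Proof.* For a type $\gamma$ on $\emptyset$, consider the family of all types extending $\gamma$. Condition (C2) is trivial. For (C1), use Lemma 3 with $f^\circ=f^{\downarrow\emptyset}$. Its first hypothesis follows from $f\otimes f^{\downarrow\emptyset}\otimes\chi=f$. Its second follows by projecting to $\{X\}$, $\{Y\}$ and $\emptyset$. So every type lies in a closed family, and Theorem 3 applies. ∎

Theorem 4 fails if regularity is replaced by weak regularity, and it fails for three variables.

**Example 3** *A weakly regular algebra.* Take null elements $z_s$ for $s\subseteq\{X,Y\}$, idempotents $a_1,a_2$ on $\{X\}$ and $b_1,b_2$ on $\{Y\}$, and the products $a_1\otimes b_1$, $a_2\otimes b_1$, $a_2\otimes b_2$. Add three further idempotents $c_1,c_2,c_3$, lying below these products respectively in the order $\sqsubseteq$. Let $a_1\otimes a_2$, $b_1\otimes b_2$ and $a_1\otimes b_2$ be null. Put

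$$c_1^{-Y}=a_1,\qquad c_2^{-X}=b_1,\qquad c_3^{-Y}=a_2,$$

and let all other proper projections be null. This is a valuation algebra with 14 elements.

In a faithful representation, Lemma 2 makes $a_1$ hold somewhere while $z_\emptyset$ does not hold. Then $b_1$, $a_2$ and $b_2$ hold somewhere in turn. So the null valuation $a_1\otimes b_2$ holds somewhere, and hence $z_\emptyset$ holds, a contradiction.

**Example 4** *Order constraints.* Let $r=\{X,Y,Z\}$, and let $\Phi_s$ consist of the subsets of $\mathbb Q^s$ invariant under order automorphisms of $\mathbb Q$. With join and projection this is a finite information algebra. Dense orders are a well-known obstacle to finite representation by relations, see (Maddux, 2016). The same obstacle applies over every semiring.

Given a faithful representation, apply Lemma 2 to the values of the true and the false relation with empty domain. Since $\mathbb Q$ has no largest element, we obtain a sequence $x_0,y_0,z_0,x_1,\dots$ in which the constraint $<$ holds between consecutive terms. Transitivity is available for any three distinct variables. So $x_i<y_j$ gives $x_i<z_j$, which together with $z_j<y_{j+1}$ gives $x_i<y_{j+1}$. Thus $x_i<y_j$ holds for all $j\ge i$. As the frames are finite, $x_i=x_k$ for some $i<k$. Then both $x_i<y_{k-1}$ and $y_{k-1}<x_i$ hold, so the false relation holds. Hence this algebra is not representable.

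## 5 Algebras With Three or More Variables

In this section a finite valuation algebra is given by its operation tables. Combination is called idempotent if $\phi\otimes\phi=\phi$ for all $\phi$, which implies weak regularity.

**Theorem 5** *Fix $r$ with $|r|\ge3$. It is undecidable whether a finite valuation algebra over $r$ with idempotent combination is representable. More strongly, no decidable class of finite valuation algebras over $r$ contains all those with a faithful representation over $\mathbb F_2$ and only representable ones. Moreover, no computable function of $|\Phi|$ bounds the frame sizes needed to represent a finite representable algebra $\Phi$ faithfully.*

We translate a Turing machine into a finite system of equations. If the machine rejects, no representable algebra solves the system. If it accepts, the system has a solution in an algebra of $\mathbb F_2$-valuations whose size is bounded independently of the running time.

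### 5.1 Encoding a Computation

Consider Turing machines started on a blank tape. No algorithm halts on all machines and answers yes on the accepting ones and no on the rejecting ones. This is the classical recursive inseparability theorem, see (Rogers, 1967). We may assume that a machine erases its tape before accepting.

Encode its configurations over a finite alphabet $Q$ with blank $q$, so that one step is given by a local rule $g:Q^3\to Q$ with $g(q,q,q)=q$. Initially only position $0$ is not blank. On acceptance the head disappears, leaving only blanks. On rejection a special symbol $\dagger$ appears.

We use the standard conversion to a rule with two arguments. Let $S=Q\cup Q^2\cup\{\rho,\kappa\}$, where $(q,q)$ is identified with $q$. Define $f:S^2\to S-\{\rho,\kappa\}$ as follows. Let $f(\kappa,\rho)$ be the initial symbol at position $0$. For all other arguments, read $\rho$ and $\kappa$ as $q$, and put

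$$f(a,b)=(a,b),\qquad f((a,b),(b',c))=g(a,b,c)\qquad(a,b,b',c\in Q),$$

with value $q$ in the remaining cases. For $i,j\ge1$ define

$$t(i,0)=\rho,\qquad t(0,j)=\kappa,\qquad t(i,j)=f\big(t(i-1,j),t(i,j-1)\big).$$

By induction, if $i,j\geq 1$ and $i+j=2k+2$, then $t(i,j)$ is the symbol at position $(i-j)/2$ after $k$ steps. The entries with $i+j=2k+3$ are the pairs of adjacent symbols at that time. So if the machine rejects, $\dagger$ occurs in $t$. If it accepts, $\dagger$ does not occur, and $t(i,j)=q$ for all but finitely many pairs with $i,j\ge1$.

Introduce the following unknown valuations, where $a\in S$.

| Unknowns | Domain |
|---|---|
| $T_a,\ L_a,\ \bar L_a$ | $\{X,Z\}$ |
| $E,\ F,\ \bar K_a$ | $\{X,Y\}$ |
| $\bar E,\ \bar F,\ K_a$ | $\{Y,Z\}$ |
| $U,\ W,\ \bar U,\ \bar W$ | $\{X,Y,Z\}$ |
| $O$ | $\emptyset$ |

The *system of the machine* requires all unknowns to be idempotent and, for all $a,b\in S$,

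$$T_a\otimes E\sqsubseteq K_a,\quad K_a\otimes F\sqsubseteq L_a,\quad T_a\otimes\bar E\sqsubseteq\bar K_a,\quad \bar K_a\otimes\bar F\sqsubseteq\bar L_a,\tag{5.1}$$

$$U^{-Y}=T_\rho,\quad U\sqsubseteq E,\quad W^{-X}=K_\rho,\quad W\sqsubseteq F\otimes T_\rho,\tag{5.2}$$

$$\bar U^{-Y}=T_\kappa,\quad \bar U\sqsubseteq\bar E,\quad \bar W^{-Z}=\bar K_\kappa,\quad \bar W\sqsubseteq\bar F\otimes T_\kappa,\tag{5.3}$$

$$L_a\otimes\bar L_b\sqsubseteq T_{f(a,b)},\quad T_\dagger\sqsubseteq O,\quad T_\rho\otimes T_\kappa\otimes O\ne T_\rho\otimes T_\kappa.\tag{5.4}$$

Informally, $T_a$ says that a cell has entry $a$, and $O$ stands for falsity. Equations (5.2) and (5.3) generate the two axes of the grid. Equations (5.1) pass entries to neighbouring cells through the variable $Y$.

A *relational solution* on given frames assigns a relation to each unknown, subject to the following. Each condition with $\sqsubseteq$ holds as an implication, with $\otimes$ read as conjunction. In each of the four projection equations, every tuple of the right-hand side extends to a tuple of the unknown being projected. Finally, $O$ is false and $T_\rho\cap T_\kappa\neq\emptyset$.

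**Lemma 5** *If the system has a solution in an algebra with a faithful representation, then it has a relational solution on the frames of that representation. If it has a relational solution, then the machine does not reject.*

*Proof.* Let $o$ be the value of $O$. By (5.4) and faithfulness, some value $e$ of $T_\rho\otimes T_\kappa$ satisfies $eo\ne e$. Both elements are idempotent, so Lemma 2 gives a relational solution.

Now take a relational solution, and let $T_\rho$ and $T_\kappa$ hold at $(x_0,z_0)$. Suppose $T_\rho(x_i,z_0)$ holds. By (5.2) there is a $y_i$ with $E(x_i,y_i)$. By (5.1), $K_\rho(y_i,z_0)$ holds. By (5.2) again, there is an $x_{i+1}$ with $F(x_{i+1},y_i)$ and $T_\rho(x_{i+1},z_0)$. This defines infinite sequences, whose terms need not be distinct. Likewise (5.3) gives sequences with $\bar E(\bar y_j,z_j)$, $\bar F(\bar y_j,z_{j+1})$ and $T_\kappa(x_0,z_j)$.

By (5.1), $T_a(x_i,z_j)$ implies both $L_a(x_{i+1},z_j)$ and $\bar L_a(x_i,z_{j+1})$. By (5.4) and induction, $T_{t(i,j)}(x_i,z_j)$ holds for all $(i,j)\ne(0,0)$. If $\dagger$ occurred in $t$, then $O$ would be true. ∎

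### 5.2 A Small Algebra for an Accepting Computation

The table of an accepting computation gives a finite relational solution. Under ordinary projection, however, these relations define the distance of a cell from the axes, so the algebra they generate grows with the running time. To prevent this, we double every frame and compute modulo $2$. The unwanted projections then cancel.

**Lemma 6** *If the machine accepts, its system has a solution in a valuation algebra over $r$ which consists of $\mathbb F_2$-valuations and has at most $B=2^{|r|}\,2^{2^m}$ elements, where $m=5|S|+18$.*

*Proof.* Choose $N\ge3$ such that $t(i,j)=q$ whenever $i,j\ge1$ and $\max(i,j)\ge N-2$. Put $i^+=i+1$ for $i<N$, and $N^+=N-1$. Call $\min(i,2)$ the *level* of $i$. Then $i^+\ne i$, and the level of $i$ determines that of $i^+$.

*The solution.* Take index sets

$$I_X=I_Z=\{0,\dots,N\},\qquad I_Y=\{0,\dots,N\}\cup\{\bar0,\dots,\bar N\},$$

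and $I_V=\{0\}$ for any other variable. Let $\Omega_V=I_V\times\{0,1\}$, so that a frame element consists of an *index* and a *bit*.

We first define relations on indices, listing coordinates in the order $X,Y,Z$, with $0\le i,j\le N$. Let $T_a$ consist of the $(i,j)\neq(0,0)$ with $t(i,j)=a$, together with $(0,0)$ if $a\in\{\rho,\kappa\}$. Let $O$ be false, and put

$$\begin{aligned}
E&=\{(i,i)\},& \bar E&=\{(\bar j,j)\},\\
F&=\{(i^+,i)\},& \bar F&=\{(\bar j,j^+)\},\\
K_a&=\{(i,j):(i,j)\in T_a\},& \bar K_a&=\{(i,\bar j):(i,j)\in T_a\},\\
L_a&=\{(i,j):i\ge1,\ (i-1,j)\in T_a\},& \bar L_a&=\{(i,j):j\ge1,\ (i,j-1)\in T_a\},\\
U&=\{(i,i,0)\},& \bar U&=\{(0,\bar j,j)\},\\
W&=\{(i^+,i,0)\},& \bar W&=\{(0,\bar j,j^+)\}.
\end{aligned}$$

Interpret each unknown as the $\mathbb F_2$-valued indicator of its relation, ignoring bits, with one modification. Each of the four *special* unknowns $U,W,\bar U,\bar W$ has a *marked* variable, namely $Y,X,Y,Z$ respectively. Its value is set to $0$ unless the bit of that variable is $0$.

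In each special relation, the index of the marked variable is determined by the other two indices. So each sum in the four projection equations has at most one nonzero term, and (5.2) and (5.3) follow from the definitions. Equations (5.1) are immediate except for the step from $N$ to $N^+$. There they follow because $(N,j)\in T_a$ is equivalent to $(N-2,j)\in T_a$, and similarly in the second coordinate. If $(i,j)\in L_a\cap\bar L_b$, then $i,j\ge1$, $a=t(i-1,j)$ and $b=t(i,j-1)$, so $(i,j)\in T_{f(a,b)}$. Finally, $T_\dagger$ is empty and $T_\rho\cap T_\kappa$ is not. Thus (5.4) holds.

*The algebra.* As *generators* take these $5|S|+9$ valuations and nine more: for each of $X,Y,Z$, the indicators of the three levels of its index, with bars ignored. Let $\Phi_s$ be the $\mathbb F_2$-span of all products of generators whose domains lie in $s$, regarded as functions on $\Omega_s$. The empty product is included. The $m$ generators are idempotent, so $|\Phi_s|\le2^{2^m}$. The union of the $\Phi_s$ is closed under combination. For closure under projection it suffices, by linearity and transitivity, to show that $\mu^{-V}\in\Phi_{s-\{V\}}$ for each such product $\mu$ and each $V\in s$.

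If $\mu$ has no special factor with marked variable $V$, then it does not depend on the bit of $V$. Hence $\mu^{-V}=0$.

If $\mu$ has two different special factors, then $\mu=0$. Indeed, the four special relations are pairwise disjoint, because $i^+\ne i$ and barred indices differ from unbarred ones.

It remains to treat a product with exactly one special factor, whose marked variable is $V$. By symmetry, let this factor be $U$ or $W$. We claim that on the tuples $(i,i,0)$ of $U$, and likewise on the tuples $(i^+,i,0)$ of $W$, each nonspecial generator depends only on the level of $i$:

- $E$ and $F$ are constant on each of these two sets.
- $\bar E$, $\bar F$, $\bar K_a$, $\bar L_a$ and $O$ vanish there.
- $(i,0)$ lies in $T_\rho$ always, in $T_\kappa$ only for $i=0$, and in no other $T_a$. So $T_a(i,0)$, $K_a(i,0)$ and $L_a(i,0)$ depend only on the level of $i$.
- The level of $i^+$ is determined by that of $i$. This covers $T_a(i^+,0)$, $L_a(i^+,0)$ and the level indicators.

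Consequently $\mu=U\lambda$ or $\mu=W\lambda$, where $\lambda$ is a function of the level of $i$. In the first case read $i$ from the variable $X$, so that $\mu^{-Y}=T_\rho\lambda$. In the second read it from $Y$, so that $\mu^{-X}=K_\rho\lambda$. Both results belong to $\Phi_{s-\{V\}}$. ∎

### 5.3 Proof of Theorem 5

Suppose $\mathcal C$ is a decidable class of the kind described in the theorem. Given a machine, compute $B$ and list the valuation algebras over $r$ with idempotent combination and at most $B$ elements. Answer yes if one of them lies in $\mathcal C$ and solves the system, and no otherwise. This procedure always halts. By Lemma 6 it answers yes on accepting machines, and by Lemma 5 it answers no on rejecting ones. This is impossible. Only algebras with idempotent combination were tested, so the first two assertions follow.

Suppose a computable function of $|\Phi|$ bounded the required frame sizes. Let $n$ be its largest value on arguments up to $B$, and search for a relational solution on frames of size at most $n$. By Lemmas 5 and 6, one exists if the machine accepts and none exists if it rejects. This is again impossible. ∎

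## 6 Belief Functions

A belief function is the distribution of a random set of configurations. Combination intersects independent random sets, and Dempster's normalization then conditions on the intersection being nonempty. Projection projects the random set. Belief functions are not tables on their own frames, but this alone does not exclude a representation on larger frames or over an unusual semiring. We exclude it by an identity which holds in every semiring.

For $n\ge1$ let $d=2\cdot n!$, and let $q$ be the product of the primes dividing $d$. In indeterminates $p_k$, indexed by the divisors $k$ of $q$, put

$$G=\prod_{k\in K_0}p_k^{q/k},\qquad H=\prod_{k\in K_1}p_k^{q/k}.$$

Here $K_0$ and $K_1$ consist of the divisors with an even and an odd number of prime factors, so $|K_0|=|K_1|$. Let $c=dq|K_0|$.

**Lemma 7** *In a semiring, let $a_1,\dots,a_n$ and $e_1,\dots,e_n$ satisfy $e_i^2=e_i$, $a_ie_i=a_i$ and $e_i(e_1+\dots+e_n)=e_i$. Then $p_1^{nc}G^d=p_1^{nc}H^d$ holds for $p_k=a_1^k+\dots+a_n^k$.*

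*Proof.* Put $e_J=\prod_{i\in J}e_i$. We show by downward induction that $(1+d_k)e_J=e_J$ when $|J|=k\ge2$, where $d_k=(k-1)k\cdots(n-1)$. For $k=n$ the hypothesis gives $ne_J=e_J$. For $k<n$ it gives

$$e_J=e_J+(k-1)e_J+w,\qquad w=\sum_{i\notin J}e_{J\cup\{i\}}.$$

By induction $w+d_{k+1}w=w$, and hence $e_J+d_{k+1}w=e_J$. Using the displayed equation $d_{k+1}$ times, we get

$$e_J=e_J+d_ke_J+d_{k+1}w=e_J+d_ke_J.$$

Each $d_k$ divides $d$. So $(1+d)\mu=\mu$ for every monomial $\mu$ involving at least two of the $a_i$.

Now expand $G$ and $H$ as polynomials in the $a_i$ with nonnegative integer coefficients. Let $\ell$ be a prime dividing $q$. Pair each divisor $k$ prime to $\ell$ with $k\ell$. Since $p_{k\ell}\equiv p_k^\ell\pmod\ell$, we have $G\equiv H\pmod\ell$. Hence $G^{\ell^j}\equiv H^{\ell^j}\pmod{\ell^{j+1}}$ for all $j$, and therefore $G^d\equiv H^d\pmod d$.

Both $G^d$ and $H^d$ are homogeneous of degree $c$ and contain each $a_i^c$ with coefficient $1$. Every monomial of degree $(n+1)c$ is divisible by some $a_i^c$, so it has a positive coefficient on both sides of the claimed identity. Pure powers have coefficient $1$ on both sides. The other coefficients are positive and congruent modulo $d$, so by the first part they give equal terms. ∎

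**Theorem 6** *If at least two variables have at least two values each, the valuation algebra of belief functions, normalized or not, is not representable. Without normalization, one such variable suffices.*

*Proof.* Take distinct values $\theta_1,\theta_2$ of $X$ and $\eta_0,\eta_1$ of $Y$. For $0<t\le1$, let $B_t\subseteq\{\theta_1,\theta_2\}$ contain each of the two values independently with probability $t$. Let $\phi_t$ be the distribution of

$$(B_t\times\{\eta_1\})\cup(\{\theta_1,\theta_2\}\times\{\eta_0\}).$$

No empty intersection occurs below, so normalization plays no role. We have $\phi_t\otimes\phi_u=\phi_{tu}$ and $\phi_1\otimes\phi_1^{-X}=\phi_1$. The valuation $(\phi_t^k)^{-X}$ gives mass $t^k(2-t^k)$ to $\{\eta_0,\eta_1\}$ and the remaining mass to $\{\eta_0\}$. Combining valuations of this form multiplies the masses of $\{\eta_0,\eta_1\}$.

Suppose $h$ is a faithful representation in which $X$ has a frame of size $n$. Fix an element of the frame of $Y$ in this representation, and let $a_i$ and $e_i$ be the corresponding $n$ values of $h(\phi_t)$ and $h(\phi_1)$. They satisfy the hypotheses of Lemma 7. As the element was arbitrary and $h$ is faithful, the identity of that lemma holds for $p_k=(\phi_t^k)^{-X}$. It therefore holds for the positive real numbers $p_k=t^k(2-t^k)$.

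It follows that $G=H$ for these numbers and all $t\in(0,1]$, hence as polynomials in $t$. But $t=2^{1/q}$ is a root of the factor with $k=q$ and of no other factor. This is a contradiction.

Without normalization, omit $Y$ and let $\phi_t$ be the distribution of $B_t$. Then $(\phi_t^k)^{-X}$ gives mass $t^k(2-t^k)$ to the nonempty subset of $\Omega_\emptyset$, and the same proof applies. ∎

## 7 Conclusion

For tables with a commutative and associative addition, the valuation algebra axioms amount to commutativity and associativity of multiplication together with one distributive law for each frame size. These laws are in general weaker than distributivity, yet the resulting algebras all embed into semiring-induced ones. So the converse of the theorem of Kohlas and Wilson holds without side conditions, once it is stated up to embedding.

For abstract algebras the answer depends on the number of variables. Among finite weakly regular algebras, representability is decidable exactly when there are at most two variables, and in that range finite regular algebras are always representable. Belief functions lie outside the representable class, whatever semiring and finite frames are chosen.

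Two cases are not settled here. Theorem 3 does not cover finite algebras whose combination semigroup is not regular. The algebras constructed in Section 5 are not information algebras, so Theorem 5 does not address representability within that narrower class.
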